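# Limited-memory Common-directions Method with Inexact Data Products: Tight Precision Bounds for Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The limited-memory common-directions method is efficient for empirical risk minimization (ERM) because it obtains the products of the data matrix with its stored directions from recurrences. Only the product with the newest gradient is computed directly. In this work, we determine how many correct bits that product must have in the worst case, when all other operations are exact. Consider smooth convex L2-regularized problems with condition number $\kappa$ and target accuracy $\epsilon$. Fix a memory of at least two, an Armijo parameter of at most $1/2$, and a small threshold for discarding nearly dependent directions. The answer is $\Theta(\kappa\log(1/\epsilon))$ bits if previous steps are stored, and $\Theta(\kappa^2\log(1/\epsilon))$ bits if the L-BFGS pairs are stored. The lower bounds use piecewise quadratic losses and an error in a single entry of a single product, and they also hold if nothing is discarded. We further show that an orthonormal implementation with the same order of cost needs only $O(\log(\kappa/\epsilon))$ bits.

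## 1 Introduction

In large-scale training of linear models, most computation is spent on products with the data matrix $X$. A method that searches over several directions would seem to need one product for each of them. However, the directions are usually linear combinations of earlier vectors, so their products can be assembled from stored results.

Lee, Wang, Chen, and Lin [12] used this idea in the limited-memory common-directions method, which takes a Newton step in the span of a few recent vectors. They proposed three choices of these vectors: gradients (GRAD), steps (STEP), and the pairs kept by L-BFGS (BFGS). All three converge linearly in exact arithmetic, and the last two were clearly faster in their experiments. Their implementation multiplies $X$ only by gradients. The predictions $Xw$, and through them the objective, gradient, and Hessian, come from recurrences.

We ask how far this guarantee extends when the products are inexact. One might expect a number of bits logarithmic in the condition number $\kappa$ to suffice, because in the conjugate gradient method the errors of the corresponding recurrence only add up [3, 7]. We show that STEP and BFGS need polynomially many bits, even if the stored directions are kept well conditioned. Our contributions are listed below, in a model where only the products with $X$ are inexact.

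1. For memory $m\ge2$ and Armijo parameter at most $1/2$, we construct convex problems on which one relative error of size $\epsilon^{c\kappa}$ prevents STEP from reaching accuracy $\epsilon$. For BFGS, size $\epsilon^{c\kappa^2}$ is enough. The method can report a zero gradient at a point whose objective is $\Omega(\kappa)$ times the initial one.
2. For $\epsilon\le\kappa^{-10}$, we show that the failing run can be identical to an exact run on another admissible data set.
3. For fixed parameters, and with nearly dependent directions discarded, we prove that both exponents are tight. In the same setting, GRAD needs only $O(\log(\kappa/\epsilon))$ bits.
4. We prove the logarithmic bound for all three choices when $X$ is applied to an orthogonalized gradient. This change preserves the exact iterates and the order of the computation and communication costs.

Section 2 gives the method and the error model. The precision bounds are stated in Section 3, and the stable implementation is in Section 4. We discuss related works in Section 5 and conclude in Section 6. Complete proofs are in the supplementary material following the references.

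## 2 The Method and the Error Model

We consider the problem

$$\min_{w\in\mathbf R^n}\ f(w)\equiv\Phi(w,Xw),\qquad \Phi(w,z)\equiv\frac12\|w\|^2+\sum_{i=1}^l\xi_i(z_i),\tag{2.1}$$

where the rows of $X\in\mathbf R^{l\times n}$ are the training instances. Norms are Euclidean or spectral unless indicated.

ASSUMPTION 1. *Each $\xi_i$ is convex and nonnegative with a 1-Lipschitz derivative, and $1+\|X\|^2\le\kappa$.*

Thus $f$ is 1-strongly convex with a $\kappa$-Lipschitz gradient. A regularization parameter can be absorbed by rescaling $X$ and the losses. Where $\xi_i''$ does not exist, any value in $[0,1]$ may be used. We write $f^*$ for the optimal value and call $w$ *$\epsilon$-accurate* if $f(w)-f^*\le\epsilon f(0)$.

**2.1 The Limited-memory Common-directions Method.** Let $g_k$ be the computed gradient at $w_k$, and let $u_k=w_{k+1}-w_k$ and $s_k=g_{k+1}-g_k$. The three choices of directions in [12] are

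$$\begin{aligned}
\text{GRAD:}\quad&P_k=[g_{k-m},\dots,g_{k-1},g_k],\\
\text{STEP:}\quad&P_k=[u_{k-m},\dots,u_{k-1},g_k],\\
\text{BFGS:}\quad&P_k=[u_{k-m},s_{k-m},\dots,u_{k-1},s_{k-1},g_k].
\end{aligned}\tag{2.2}$$

Columns that would precede the first iteration are omitted. The method keeps $U_k$ in place of $XP_k$ and $z_k$ in place of $Xw_k$. Algorithm 1 is the serial form of [12, Algorithm 2], started from zero, with an optional safeguard in its last line. We write $\operatorname{prod}(v)$ for the computed value of $Xv$.

**Algorithm 1:** The method with stored products

Given $m\ge1$, $\beta,c_1\in(0,1)$, and $\gamma\in[0,1]$, set $w_0=0$, $z_0=0$, $g_0=\nabla f(0)$, $P=[g_0]$, and $U=[\operatorname{prod}(g_0)]$. For $k=0,1,\dots$:

1. Let $D=\operatorname{diag}(\xi''(z_k))$ and $t=-(P^TP+U^TDU)^+P^Tg_k$.
2. Let $\theta_k$ be the largest $\theta\in\{1,\beta,\beta^2,\dots\}$ with
$$\Phi(w_k+\theta Pt,\ z_k+\theta Ut)\le\Phi(w_k,z_k)+c_1\theta g_k^TPt.\tag{2.3}$$
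3. Set $w_{k+1}=w_k+\theta_kPt$ and $z_{k+1}=z_k+\theta_kUt$.
4. Set $g_{k+1}=w_{k+1}+X^T\xi'(z_{k+1})$, and stop if it is zero.
5. Update $P$ by (2.2). The columns of $U$ for $u_k$, $s_k$, and $g_{k+1}$ are $\theta_kUt$, $\operatorname{prod}(g_{k+1})-\operatorname{prod}(g_k)$, and $\operatorname{prod}(g_{k+1})$, respectively.
6. While $\operatorname{sep}(P)<\gamma$, permanently delete the leftmost columns of $P$ and $U$.

Here $\operatorname{sep}(P)=\min_{\|t\|=1}\|\bar Pt\|$, where $\bar P$ is $P$ with its nonzero columns normalized. The choice $\gamma=0$ gives the original method. A positive $\gamma$ excludes the obvious source of instability, namely nearly dependent columns. The current gradient is never deleted.

**2.2 Inexact Products.** As in the study of inexact Krylov methods [16], we allow arbitrary errors subject to

$$\|\operatorname{prod}(v)-Xv\|\le\eta\|X\|\|v\|.\tag{2.4}$$

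We call $\log_2(1/\eta)$ the number of *correct bits*. All other operations, including products with $X^T$, are exact. This restriction strengthens our lower bounds. It also means that our upper bounds are not a full floating-point analysis.

## 3 Precision Analysis

Throughout, let $\alpha=1$ for STEP and $\alpha=2$ for BFGS. We begin with the lower bound.

THEOREM 3.1. *There is an absolute constant $\gamma_0>0$, and for every $\beta\in(0,1)$ there are $c,\epsilon_0,\kappa_0>0$, with the following property. Consider STEP or BFGS with $m\ge2$, $c_1\le1/2$, and $\gamma\in[0,\gamma_0]$. For all $\kappa\ge\kappa_0$ and $\epsilon\in(0,\epsilon_0]$, there is a problem satisfying Assumption 1, with piecewise quadratic losses and $n,l=O(\kappa^\alpha\log(1/\epsilon))$, such that for every*
$$\eta\ge\epsilon^{c\kappa^\alpha}$$
*Algorithm 1 has a run in which*

1. *all products are exact, except that one entry of the second product has relative error $\eta$;*
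2. *no iterate is $\epsilon$-accurate, and the method stops with a zero computed gradient;*
3. *if $\epsilon=\epsilon_0$, the final iterate $w$ satisfies $f(w)\ge c\kappa f(0)$.*

The constants do not depend on $m$, so more memory does not help. In our examples, the steps satisfy

$$u_k-4r\,u_{k-1}+4r^2u_{k-2}\in\operatorname{span}\{g_{k-1},g_k\}\tag{3.5}$$

for a number $r$ close to one. When the products with the gradients are exact, the errors in the stored values of $Xu_k$ obey the homogeneous form of (3.5). They roughly double at every iteration, while the objective decreases by a fraction of only $\Theta(\kappa^{-\alpha})$. We place the error in an instance whose computed loss stays at zero, so it grows without affecting the iterates. At the last step the true loss of this instance becomes large, and the method does not see it.

At higher accuracy, no test on the stored quantities can detect the failure.

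THEOREM 3.2. *In the setting of Theorem 3.1, let $\epsilon\le\min\{\epsilon_0,\kappa^{-10}\}$. There are two problems satisfying Assumption 1, with the same losses and with matrices $X$ and $X'$ differing in one row, such that the following two runs assign identical values to all variables of Algorithm 1.*

1. *The exact run on $X'$, which stops at the minimizer.*
2. *A run on $X$ with a single relative error of at most $\epsilon^{c\kappa^\alpha}$, in which no iterate is $\epsilon$-accurate.*

The needed information is therefore missing from the products that were computed, and rearranging the recurrences cannot recover it. Next we show that the exponents cannot be increased.

THEOREM 3.3. *Fix $m\ge1$, $\beta,c_1\in(0,1)$, and $\gamma\in(0,1]$. There is a constant $C$ such that, under Assumption 1 and for $\epsilon\in(0,1/2]$, every run of Algorithm 1 satisfying (2.4) reaches an $\epsilon$-accurate iterate within $C\kappa^2\log(1/\epsilon)$ iterations, provided that*
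$$\eta\le\begin{cases}(\epsilon/\kappa)^{C}&\text{for GRAD},\\ \epsilon^{C\kappa}&\text{for STEP},\\ \epsilon^{C\kappa^2}&\text{for BFGS}.\end{cases}$$

The bound for STEP does not follow from counting iterations, which would give $\kappa^2$. We show that STEP amplifies errors only to the extent that the new gradient fails to be orthogonal to the stored steps. The total loss of orthogonality can then be charged to the decrease of the objective. Combining Theorems 3.1 and 3.3 gives our main conclusion.

COROLLARY 3.1. *Fix $m\ge2$, $\beta\in(0,1)$, $c_1\in(0,1/2]$, and $\gamma\in(0,\gamma_0]$. For large $\kappa$ and small $\epsilon$, the least number of correct bits that guarantees an $\epsilon$-accurate iterate under Assumption 1 is $\Theta(\kappa\log(1/\epsilon))$ for STEP and $\Theta(\kappa^2\log(1/\epsilon))$ for BFGS.*

## 4 A Stable Implementation for Distributed ERM

Theorem 3.2 indicates that $X$ should be applied to different vectors. The familiar device of an orthonormal basis [5, 9, 18] turns out to be enough.

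**4.1 Multiplying the Orthogonalized Gradient.** We store an orthonormal basis $Q$ of the column space of $P_k$, the coordinates of the columns of $P_k$ in this basis, and a matrix $Y$ in place of $XQ$.

**Algorithm 2:** The method with an orthonormal basis

Start from $Q=[g_0/\|g_0\|]$ and $Y=[\operatorname{prod}(g_0/\|g_0\|)]$. For $k=0,1,\dots$:

1. Perform lines 1–4 of Algorithm 1 with $(Q,Y)$ in place of $(P,U)$.
2. Let $T$ be spanned by $g_{k-m+1},\dots,g_k$ for GRAD, by $u_{k-m+1},\dots,u_k$ for STEP, and by both lists for BFGS.
3. Find $V$ with orthonormal columns such that $QV$ spans $T$. Set $Q\leftarrow QV$ and $Y\leftarrow YV$.
4. Let $q=g_{k+1}-QQ^Tg_{k+1}$. If $q\ne0$, append $q/\|q\|$ to $Q$ and $\operatorname{prod}(q/\|q\|)$ to $Y$.

The search spaces are those of (2.2). With exact products, Algorithm 2 therefore has the same iterates as the original method.

THEOREM 4.1. *Fix $\beta,c_1\in(0,1)$. There are $c,C>0$ such that, for every $m\ge1$ and each choice in (2.2), the following holds under Assumption 1. If $\epsilon\in(0,1/2]$ and $\eta\le c\epsilon^2/\kappa^8$, then every run of Algorithm 2 satisfying (2.4) reaches an $\epsilon$-accurate iterate within $C\kappa^2\log(1/\epsilon)$ iterations.*

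**4.2 Cost Analysis.** Distribute the rows of $Q$ and $Y$ over $K$ machines as [12] does for $P$ and $U$. An iteration still uses at most one product with each of $X$ and $X^T$. Since $T$ has codimension at most two in the old search space, line 3 amounts to at most two Householder reflections and column deletions. The extra work per machine is $O(m(n+l)/K+m^3)$, which is within the cost bound of [12].

For the communication, we split the *allreduce* of the gradient into its two halves. A *reduce-scatter* gives each machine its part of $g_{k+1}$, an $O(m)$ *allreduce* gives $Q^Tg_{k+1}$, and an *allgather* distributes $q$. The long messages have the same total size as before.

## 5 Related Works

Stored products were used for subspace optimization by Narkiss and Zibulevsky [14], and later in [12, 15, 18]. The journal version [13] of [12] obtains optimal first-order rates for suitably chosen subspaces. The convergence results we know of in this line of work assume exact products.

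The closest results concern linear systems. The gap between true and recursively updated residuals is analyzed in [7, 8]. Its amplification in pipelined conjugate gradient methods is studied in [2, 3], and its dependence on the basis in [10]. These works bound the gap in terms of quantities generated by the run. We are not aware of an earlier lower bound on the precision needed by a nonlinear subspace method with stored products, or of matching bounds in terms of $\kappa$.

Several of our tools have precedents. Prescribing a trajectory and then fitting a function to it is common in worst-case analysis [4, 6], and geometrically shrinking trajectories are used against exact subspace methods in [11]. Deleting old columns to control conditioning is standard in Anderson acceleration [17]. The order $\kappa^2$ in our iteration bounds is familiar from the damped Newton method [1, Section 9.5]. In Section 4, we claim only the guarantee, and not the idea of orthogonalization.

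## 6 Conclusions

In this work, we find tight worst-case bounds on the accuracy of the data products in the safeguarded limited-memory common-directions method. The two choices of directions that were fastest in [12] need a number of bits linear and quadratic in the condition number, while an orthonormal implementation needs a logarithmic number. Our examples use designed losses and an adversarial error, so they do not contradict the experiments in [12]. Whether comparable examples exist for the logistic loss remains open.

# Supplementary Material

## I Proofs of Theorems 3.1 and 3.2

We prescribe a trajectory, show that its steps lie in the search spaces, and fit an objective to it. We then insert the error.

Let $N\ge6$ be an integer and let $L$ be sufficiently large in terms of $\beta$. Implied constants depend only on $\beta$. Limits are taken as $L\to\infty$ and are uniform in $k$ and $N$. For convenience, the iterations start at index $s=1$ for STEP and $s=0$ for BFGS. The starting point $w_s$ is moved to the origin in Section I.3.

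**I.1 The Trajectory.** For STEP, let $\theta=1$. For BFGS, let $\theta$ be the power of $\beta$ in $[8/L,8/(\beta L))$. Define

$$b=1-\theta,\quad \tau=3\sqrt\theta,\quad \sigma=3/\sqrt\theta,\quad R=L\sigma-\tau,\quad r=1-\frac\tau R=1-\frac{\theta}{L-\theta},\quad \delta=1-rb.$$

Then $\theta L\ge8$, $b<r<1$, and $\delta\le2\theta$. In $\mathbf R^{N+1}$ with standard basis $e_0,\dots,e_N$, put

$$w_k=r^k(Re_0+e_k)\quad(1\le k\le N),\qquad w_{N+1}=0.$$

For $1\le k<N$, the steps are

$$u_k=r^kv_k,\qquad v_k=-\tau e_0+d_k,\qquad d_k=re_{k+1}-e_k.$$

The gradients will be $g_k=Lr^kh_k$ for $1\le k<N$, together with $g_N=w_N$ and $g_{N+1}=0$. For $k\ge s+2$, with the convention $0^0=1$, let

$$h_k=\sigma e_0-re_{k+1}+(4r+\delta)e_k-\bigl(4r+(4-b)\delta\bigr)e_{k-1}+(2-b)^2\delta\sum_{j=2}^{k-1}b^{j-2}e_{k-j}.\tag{I.1}$$

For STEP, set $h_1=-v_1$ and $h_2=-v_2$. For BFGS, set

$$h_1=h_2+v_2-5v_1,\qquad q=-v_1/\theta,\qquad w_0=w_1+q,\qquad g_0=\Lambda q,\tag{I.2}$$

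where $\Lambda\ge L$ is a constant multiple of $L$ chosen later. In this case $\|q\|\sim\sqrt2/\theta$ and $\|g_1\|=O(L\sigma)=o(L\|q\|)$.

For both choices,

$$h_k-bh_{k-1}=-(v_k-4v_{k-1}+4v_{k-2})\qquad(3\le k<N).\tag{I.3}$$

Indeed, by $\delta+rb=1$, both sides have coefficients $\tau,\ -r,\ 4r+1,\ -4r-4,\ 4$ on $e_0,e_{k+1},e_k,e_{k-1},e_{k-2}$, and zero elsewhere.

Write $h_k=\sigma_ke_0+y_k$ with $y_k\perp e_0$. Then $\sigma_k=\sigma$, except that $\sigma_1=\sigma+4\tau$ for BFGS. The last term of (I.1) has norm $O(\sqrt\theta)$ for BFGS, so $y_k$ has the following limits.

| Choice | Initial iterations | Later iterations |
|---|---|---|
| STEP | $e_k-e_{k+1}$ for $k=1,2$ | $4e_{k-2}-8e_{k-1}+5e_k-e_{k+1}$ for $k\ge3$ |
| BFGS | $e_1-2e_2$ for $k=1$ | $-4e_{k-1}+4e_k-e_{k+1}$ for $k\ge2$ |

Table 1: Limits of $y_k$.

LEMMA I.1. *There is an absolute $\gamma_0>0$ such that, for $m\ge2$ and $\gamma\le\gamma_0$, the matrices $P_k$ formed from this trajectory by lines 5 and 6 of Algorithm 1 satisfy $u_k\in\operatorname{range}(P_k)$ for $s\le k\le N$.*

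*Proof.* For $k=s$ and $k=N$, the step is parallel to $g_k$. For the other indices, consider the following trailing blocks $B_k$ of (2.2).

- For STEP, take $B_2=[u_1,g_2]$, and $B_k=[u_{k-2},u_{k-1},g_k]$ for $k\ge3$.
- For BFGS, take $B_1=[s_0,g_1]$, $B_2=[u_1,s_1,g_2]$, $B_3=[s_1,u_2,s_2,g_3]$, and $B_k=[u_{k-2},s_{k-2},u_{k-1},s_{k-1},g_k]$ for $k\ge4$.

Each block has $u_k$ in its range. For STEP this follows from $h_2=-v_2$ and (I.3). For BFGS, the range of $B_1$ contains $g_0$, which is parallel to $u_1$. Equation (I.2) puts $v_2$ in the range of $B_2$ and $v_1$ in the range of $B_3$. Then (I.3) handles $k\ge3$.

Next we show that the normalized columns of each block have linearly independent limits. For STEP, the last nonzero coordinates of these limits are in different positions. For BFGS, put $\bar d_k=e_{k+1}-e_k$. For $k\ge1$, we have $g_k/\|g_k\|\to e_0$ and $v_k\to\bar d_k$. Since $(1-r)\sigma\to0$ and $\tau\to0$, the vectors $s_k$ tend, after positive scaling, to

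$$\bar s_0=\bar d_1,\qquad \bar s_1=5\bar d_1-\bar d_2,\qquad \bar s_k=-\bar d_{k+1}+4\bar d_k-4\bar d_{k-1}\quad(k\ge2).$$

In the four cases, the limits of the columns other than $g_k$ thus span

$$\langle\bar d_1\rangle,\qquad\langle\bar d_1,\bar d_2\rangle,\qquad\langle\bar d_1,\bar d_2,\bar d_3\rangle,\qquad\langle\bar d_{k-3},\dots,\bar d_k\rangle.$$

These spaces are orthogonal to $e_0$ and have the required dimensions.

Up to a shift of the coordinates $e_1,\dots,e_N$, there are finitely many limiting blocks, and none depends on $\beta$. Hence $\operatorname{sep}(B_k)\ge\gamma_0$ for an absolute $\gamma_0>0$ and large $L$. Each column of $B_k$ is new or belongs to $B_{k-1}$. By induction, $B_k$ is present before the deletions, which stop at the latest when only $B_k$ remains. ∎

**I.2 Fitting the Objective.** We use an elementary interpolation fact. Take a *threshold* $t_0$ and *nodes* $t_1<\dots<t_p$ above it. Prescribe strictly increasing first derivatives at $t_0,\dots,t_p$, starting from zero, with secant slopes at most $H$. Prescribe second derivatives in $[0,H]$ at the nodes. Then some convex piecewise quadratic $\phi\ge0$ vanishes on $(-\infty,t_0]$, matches these data, and has a $2H$-Lipschitz derivative.

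To obtain $\phi'$, use the prescribed slope on a short interval around each node, join the pieces linearly, and continue with a constant. The breakpoints can be moved slightly to avoid any finite set. We can therefore make every term below twice differentiable at all iterates.

A term $\phi(x^Tw)$ is a loss as in Assumption 1 for the instance $\sqrt{2H}\,x$.

LEMMA I.2. *There is a function $F$ of the form (2.1), with piecewise quadratic losses as in Assumption 1 and $\|X\|^2=O(L)$, such that*

1. *$\nabla F(w_k)=g_k$ for $s\le k\le N+1$;*
2. *for $s\le k\le N$, the Newton direction in $\operatorname{range}(P_k)$, followed by backtracking with $c_1\le1/2$, leads from $w_k$ to $w_{k+1}$;*
3. *all losses vanish near $w_N$ and $w_{N+1}$, and $F(w_s)=O(R^2)$.*

*Proof.* For $1\le k<N$, define

$$a_k=y_k+\frac{d_k}{\theta L},\qquad a_k'=y_k-\frac{d_k}{\theta L}-\frac{2e_k}{L}.$$

For $1\le j\le N+1$ with $j\ne k$, we have $r^{-k}y_k^T(w_k-w_j)=(y_k)_k-r^{j-k}(y_k)_j$, where $(y_k)_{N+1}$ means zero. If $j\le k-2$, then $b<r$ gives $r^{j-k}(y_k)_j\le(2-b)^2\delta/r^2$. This bound tends to 4 for STEP and to 0 for BFGS. By Table 1, the whole expression is at least $1-o(1)$ in all cases. Since $|r^{-k}d_k^T(w_k-w_j)|\le2$ and $\theta L\ge8$,

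$$x^T(w_k-w_j)\ge r^k/2\qquad\text{for }x\in\{a_k,a_k'\}.\tag{I.4}$$

Taking $j=k+1$ gives $-a_k^Td_k\ge1/2$.

Let $F_1$ be $\|w\|^2/2$ plus the following terms.

(a) One term $\phi(e_0^Tw)$, with threshold $R(r^N+r^{N-1})/2$ and nodes $Rr^k$ for $1\le k<N$. The first and second derivatives at $Rr^k$ are $(L\sigma_k-R)r^k$ and $L\sigma_k/\sigma-1$. The first derivative equals $\tau r^k$ when $\sigma_k=\sigma$. The secant slopes are $2$, $1-r$, or $4L+1-r$, so $H=5L$ works.

(b) For each $1\le k<N$ and $x\in\{a_k,a_k'\}$, one term $\phi(x^Tw)$, with threshold $x^Tw_k-r^k/4$ and the single node $x^Tw_k$. The first derivative there is $Lr^k/2$. The second derivative is $\theta L/(-a_k^Td_k)$ for $a_k$ and zero for $a_k'$. Here $H=2L$ works. By (I.4), this term vanishes near every $w_j$ with $j\ge1$ and $j\ne k$.

(c) For BFGS only, the terms
$$\frac{128L}{(1-\beta)^2}\max\Bigl\{0,\ e_k^Tw-\frac{1+\beta}{2\beta}r^k\Bigr\}^2\qquad(2\le k\le N).$$
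These vanish near all iterates.

The coefficients in the last term of (I.1) sum to at most $(2-b)^2\delta/\theta\le8$. The matrices with rows $a_k$ and $a_k'$ therefore have bounded absolute row and column sums, and hence bounded spectral norms. So the data matrix of $F_1$ satisfies $1+\|X\|^2\le K_1L$ for a constant $K_1$.

*Directions.* For $1\le k<N$, the definitions give

$$\begin{aligned}
\nabla F_1(w_k)&=L\sigma_kr^ke_0+r^ke_k+\tfrac12Lr^k(a_k+a_k')=g_k,\\
\nabla^2F_1(w_k)u_k&=r^k\bigl(-\theta L\sigma_ke_0+d_k-\theta La_k\bigr)=-\theta g_k.
\end{aligned}$$

Thus $u_k/\theta$ is the unrestricted Newton direction. By Lemma I.1, it is also the Newton direction in $\operatorname{range}(P_k)$. Near $w_N$ and $w_{N+1}$ we have $F_1(w)=\|w\|^2/2$. The direction at $w_N$ is therefore $-w_N$, and the unit step is accepted.

*Step sizes.* Let $1\le k<N$. From $\sigma\tau=9$ and Table 1,

$$0<-g_k^Tu_k=Lr^{2k}(\sigma_k\tau-y_k^Td_k)\le(15+o(1))Lr^{2k}\le16Lr^{2k}.$$

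From $w_k$ to $w_{k+1}$, the regularizer decreases by at least $R\tau r^{2k+1}$, where $R\tau=9(L-\theta)$. Term (a) does not increase, and the terms (b) sum to at most $Lr^{2k+2}/4$ at $w_{k+1}$. Hence

$$F_1(w_k)-F_1(w_{k+1})\ge8Lr^{2k}\ge-g_k^Tu_k/2,$$

so the step size $\theta$ is acceptable.

For BFGS, larger step sizes must be rejected. One term in (c) equals $32Lr^{2k+2}/\beta^2$ at $w_k+u_k/\beta$. By convexity, the rest of $F_1$ decreases there by at most $16Lr^{2k}/\beta$. Thus $F_1(w_k+tu_k)>F_1(w_k)$ for $t=1/\beta$, and by convexity for all $t\ge1/\beta$.

*The first step of BFGS.* For STEP we take $F=F_1$. For BFGS we need one more term. We have $\|\nabla F_1(w_0)\|\le(K_1+1)L\|q\|$. No term of $F_1$ couples $e_0$ with the other coordinates, and $e_0^Tq=\sigma$, so also $e_0^T\nabla F_1(w_0)\le(K_1+2)L\sigma$. Put

$$\Lambda=10(K_1+2)L,\qquad x_0=q-\nabla F_1(w_0)/\Lambda.$$

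Then $\|x_0-q\|\le\|q\|/10$ and $e_0^Tx_0\ge0$. For $j\ge1$, the vector $w_1-w_j$ is a nonnegative multiple of $e_0$ plus a vector of norm at most 2. Therefore

$$x_0^T(w_0-w_j)\ge0.9\|q\|^2-2.2\|q\|\ge0.8\|q\|^2.$$

Let $F=F_1+\phi(x_0^Tw)$, where $\phi$ has threshold $x_0^Tw_0-0.7\|q\|^2$. Its nodes are $x_0^Tw_0-0.6\|q\|^2$ and $x_0^Tw_0$, with first derivatives $0.9\Lambda$ and $\Lambda$. The second derivatives are zero and

$$\frac{\Lambda\|q\|^2-q^T\nabla^2F_1(w_0)q}{(x_0^Tq)^2}\in\Bigl[0,\frac{2\Lambda}{\|q\|^2}\Bigr].$$

We may take $H=9\Lambda/\|q\|^2$, so $\|X\|^2$ remains $O(L)$. The new term is nonnegative and vanishes near $w_j$ for $j\ge1$. The later directions, acceptances, and rejections are thus unchanged.

At $w_0$, the gradient is $\Lambda q$ and $q^T\nabla^2F(w_0)q=\Lambda\|q\|^2$, so the Newton direction in $\operatorname{span}\{g_0\}$ is $-q$. The new term is at least $0.54\Lambda\|q\|^2$ at $w_0$, and $F_1(w_0)-F_1(w_1)\ge g_1^Tq>0$. Hence the unit step is accepted.

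Finally, convexity and $F(0)=0$ give, for both choices,
$$F(w_s)\le g_s^Tw_s=O(L\sigma R+L/\theta^2)=O(R^2).\qquad∎$$

**I.3 Inserting the Error.** For a number $0<Z\le Rr^N/2$, define

$$G(w)=F(w)+\frac L2\max\{0,\ Z-e_0^Tw\}^2.$$

We call the added instance *hidden*. Its row is $x_*=-\sqrt L\,e_0$.

To move the starting point to zero, let $\varrho=\|w_s\|$. Let $\psi$ vanish for $t\le-4\varrho$ and have derivative $\min\{t+4\varrho,\varrho\}$ for larger $t$. Our problem is

$$f(w)=G(w+w_s)-w_s^Tw-\varrho^2/2+\psi(w_s^Tw/\varrho).$$

It has the form (2.1), with admissible losses and $\|X\|^2=O(L)$. Moreover,

$$f(w-w_s)\ge G(w)+3\varrho^2,\quad\text{with equality near the ball }\|w\|\le\varrho.\tag{I.5}$$

This ball contains every $w_k$; for BFGS, note that $q^Tw_1>0$. Since $\varrho^2\le2F(w_s)$, we also have $f(0)=O(R^2)$.

Let $\lambda_k=(k-1)2^{k-2}$, so that $\lambda_1=0$, $\lambda_2=1$, and $\lambda_k-4\lambda_{k-1}+4\lambda_{k-2}=0$.

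LEMMA I.3. *There is a vector $\nu$ with $\|\nu\|=O(\sqrt N\lambda_{N-1})$ such that*

1. *$\nu^Tv_k=\lambda_k$ for $1\le k<N$;*
2. *$\nu^Tg_k=0$ for all $k\ne s+1$, and $|\nu^Th_{s+1}|=1$.*

*Proof.* Let $\tilde\nu_0=0$ and $\tilde\nu_k=-\sum_{j=k}^{N-1}r^{j-k}\lambda_j$ for $1\le k\le N$. Then $|\tilde\nu_k|\le2\lambda_{N-1}$, $\tilde\nu^Tv_k=\lambda_k$, and $\tilde\nu^Tw_N=0$. For STEP, take $\nu=\tilde\nu$.

For BFGS, the vector $\nu'=e_0/R-\sum_{k\ge1}e_k$ is orthogonal to $w_1,\dots,w_N$, and $\nu'^Th_2\to1$ by Table 1. Since $\tilde\nu^Th_2=O(\lambda_{N-1})$, adding an $O(\lambda_{N-1})$ multiple of $\nu'$ to $\tilde\nu$ gives a vector $\nu$ with $\nu^Th_2=0$.

In both cases, part 2 follows from (I.3), $g_N=w_N$, and the definitions of the first two gradients. ∎

For $\mu>0$, put $\tilde x=-\sqrt L(e_0+\mu\nu)$. Let $\operatorname{prod}(g_k)$ return $\tilde x^Tg_k$ in the hidden entry and be exact elsewhere. By Lemma I.3, the only error is in the second product. Its relative size is $\mu/\sigma_{s+1}$, so (2.4) holds with this value of $\eta$.

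LEMMA I.4. *If $\mu r^N\lambda_{N-1}\ge Z$, then this run of Algorithm 1 on $f$ visits $w_k-w_s$ for $s\le k\le N+1$ and stops. The computed hidden loss and its first two derivatives are zero at every iterate.*

*Proof.* Suppose the run has reached $w_k-w_s$ along the trajectory. The updates of $U$ and $z$ are linear. Hence the hidden row of $U$ is $\tilde x^TP$, the hidden entry of $z$ is $\tilde x^T(w_k-w_s)$, and all other entries are exact. The computed hidden loss is therefore

$$\frac L2\max\bigl\{0,\ Z-e_0^Tw_k-\mu\nu^T(w_k-w_s)\bigr\}^2.\tag{I.6}$$

By Lemma I.3,
$$\nu^T(w_k-w_s)=\sum_{1\le j<\min\{k,N\}}r^j\lambda_j\ge0.$$
The second argument of the maximum in (I.6) is negative for $k\le N$, because $e_0^Tw_k\ge Rr^N>Z$. It is negative for $k=N+1$, because $\mu r^{N-1}\lambda_{N-1}>Z$.

By (I.5), the computed gradient is $g_k$ and the matrix in line 1 is $P^T\nabla^2F(w_k)P$. The computed objective equals $F+3\varrho^2$ at the points of the trajectory and is at least $F+3\varrho^2$ at all trial points. Lemma I.2 now gives the next iterate, and the run stops at $g_{N+1}=0$. ∎

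**I.4 Proof of Theorem 3.1.** Take $L$ to be a small constant multiple of $\kappa$, so that Assumption 1 holds even if the hidden row is replaced by any vector of norm at most $2\sqrt L$. Let

$$N=\Bigl\lfloor\frac{\log(1/\epsilon)}{4\log(1/r)}\Bigr\rfloor=\Theta\Bigl(\frac L\theta\log\frac1\epsilon\Bigr)=\Theta\Bigl(\kappa^\alpha\log\frac1\epsilon\Bigr).$$

Then $r^{2N}\ge\sqrt\epsilon$. For suitable $c$ and $\kappa_0$, we also have $N\ge6$ and $L2^{-N}\le\epsilon^{c\kappa^\alpha}$.

Set $Z=Rr^N/2$ and $\mu=\eta\sigma_{s+1}\ge\eta R/L$. Since $\lambda_{N-1}\ge2^{N-1}$, Lemma I.4 applies whenever $\eta\ge L2^{-N}$.

The losses of $F$ vanish at $w_N$ and $0$, so by convexity they vanish at $w_N/2$. The hidden loss also vanishes there, so $G(w_N/2)=\|w_N\|^2/8$. For $k\le N$, we have $G(w_k)\ge G(w_N)=\|w_N\|^2/2$. By (I.5),

$$f(w_k-w_s)-f^*\ge\tfrac38R^2r^{2N}=\Omega(\sqrt\epsilon)f(0)\qquad(k\le N).\tag{I.7}$$

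This exceeds $\epsilon f(0)$ if $\epsilon_0$ is small. At the final point, $G(0)=LR^2r^{2N}/8$, so the gap is $\Omega(\kappa\sqrt\epsilon)f(0)$. This completes part 2, and gives part 3 after decreasing $c$ if necessary. ∎

**I.5 Proof of Theorem 3.2.** Keep $L$ and $N$. Choose a constant $K_2\ge1$ with $\|\nu\|\le K_2\sqrt N\lambda_{N-1}$, and set

$$\mu=\frac1{K_2\sqrt N\lambda_{N-1}},\qquad Z=\frac{r^N}{K_2\sqrt N}.$$

Lemma I.4 applies, and the relative error is at most $2^{1-N}\le\epsilon^{c\kappa^\alpha}$.

Let $X'$ be $X$ with the hidden row replaced by $\tilde x$. Since $\|\tilde x\|\le2\sqrt L$, this gives an admissible problem. Every product in our run is exact for $X'$. The products with $X^T$ and $X'^T$ agree, because the hidden derivative is zero at every iterate. The two runs thus coincide, and the exact one stops at its minimizer.

For the run on $X$, (I.7) still holds. At the final point, the true gradient has norm $LZ$, so the gap is at least $L^2Z^2/(2\kappa)=\Omega(\kappa\sqrt\epsilon/N)$. Since $f(0)=O(\kappa^3)$, the ratio of this gap to $f(0)$ is

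$$\Omega\Bigl(\frac{\sqrt\epsilon}{\kappa^4\log(1/\epsilon)}\Bigr).$$

This exceeds $\epsilon$ when $\epsilon\le\kappa^{-10}$ and $\kappa_0$ is large. ∎

## II Proofs of Theorems 3.3 and 4.1

Iterations are again numbered from zero. If $f(0)=0$, there is nothing to prove. Otherwise, replacing $f(w)$ by $f(\sqrt{f(0)}\,w)/f(0)$ preserves Assumption 1 and only rescales the runs, so we assume $f(0)=1$.

Let $S_k$ be the search space at iteration $k$. In both theorems the stored basis has full column rank. The stored products therefore represent a linear map $X+E_k$ on $S_k$. Define

$$\delta_k=z_k-Xw_k,\qquad\Delta_k=f(w_k)-f^*,\qquad\rho_k=1-\Delta_{k+1}/\Delta_k.$$

Then $\delta_0=0$ and $\delta_{k+1}=\delta_k+E_ku_k$. The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on $\beta$ and $c_1$, and in Section II.2 also on $m$ and $\gamma$ when Algorithm 1 is considered.

**II.1 One Iteration.** Let $\omega=c_0\epsilon/\kappa^4$, where $c_0>0$ is sufficiently small in terms of $\beta$ and $c_1$.

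LEMMA II.1. *Suppose $f(w_k)\le1$, $\Delta_k>\epsilon$, $\|\delta_k\|\le\omega$, and $\|E_k\|\le\omega$. Then the line search terminates, and*

$$\|u_k\|\le2\sqrt\kappa,\qquad\rho_k\gtrsim\frac1{\kappa^2},\qquad\|s_k\|\gtrsim\frac{\|g_k\|}{\kappa^2},\qquad\cos^2(g_k,u_k)+\frac{\|s_k\|^2}{\|g_k\|^2}\lesssim\kappa\rho_k.$$

*Proof.* Write $g=g_k$ and $\bar g=\nabla f(w_k)$. We have $2\Delta_k\le\|\bar g\|^2\le2\kappa$ and $\|g-\bar g\|\le\sqrt\kappa\,\omega$. Hence

$$\epsilon<\Delta_k\le\|g\|^2\le4\kappa.\tag{II.1}$$

The model Hessian on $S_k$ has eigenvalues in $[1,2\kappa]$, and $g\in S_k$. The search direction $p$ and the number $\lambda=-g^Tp$ therefore satisfy

$$\|p\|\le\|g\|\le2\sqrt\kappa,\qquad\lambda\ge\max\{\|p\|^2,\ \|g\|^2/(2\kappa)\}.$$

Let $\Psi(\theta)$ be the computed objective at step size $\theta\in[0,1]$. The computed predictions differ from $X(w_k+\theta p)$ by at most $3\sqrt\kappa\,\omega$. The total loss is nonnegative and has a 1-Lipschitz gradient. Its gradient thus has norm at most $\sqrt2$ at $Xw_k$, and at most $4\kappa$ at $X(w_k+\theta p)$. It follows that

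$$|\Psi(\theta)-f(w_k+\theta p)|\le17\kappa^{3/2}\omega,\qquad|(g-\bar g)^Tp|\le2\kappa\omega.$$

With $\zeta=36\kappa^{3/2}\omega$, we obtain

$$\Psi(\theta)-\Psi(0)\le-\theta\lambda+\kappa\theta^2\|p\|^2/2+\zeta.\tag{II.2}$$

Put $\bar\theta=\min\{1,(1-c_1)\lambda/(\kappa\|p\|^2)\}\ge(1-c_1)/\kappa$. The bounds on $\lambda$ give

$$\bar\theta\lambda\gtrsim\|g\|^2/\kappa^2,\qquad\bar\theta\lambda\gtrsim\cos^2(g,p)\,\|g\|^2/\kappa.\tag{II.3}$$

For small $c_0$, (II.1) and (II.3) imply $\zeta\le\min\{c_1,1-c_1\}\beta\bar\theta\lambda/2$. By (II.2), every $\theta\in[\beta\bar\theta,\bar\theta]$ then satisfies (2.3), so $\theta_k\ge\beta\bar\theta$.

Let $A=\theta_k\lambda=-g^Tu_k$. We have $\Delta_k-\Delta_{k+1}\ge c_1A-\zeta\ge c_1A/2$, so $\rho_k\gtrsim A/\|g\|^2$. Together with (II.3), this proves the bounds on $\rho_k$ and on the cosine.

Finally, let $\bar s=\nabla f(w_{k+1})-\bar g$. Smoothness and convexity give

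$$\|\bar s\|^2\le2\kappa\bigl(f(w_{k+1})-f(w_k)-\bar g^Tu_k\bigr)\le2\kappa(A+\zeta)\lesssim\kappa\rho_k\|g\|^2.$$

Strong convexity gives $\|\bar s\|\ge\|u_k\|\ge A/\|g\|\gtrsim\|g\|/\kappa^2$. Since $\|s_k-\bar s\|\le4\kappa\omega\le\|\bar s\|/2$ for small $c_0$, both bounds on $s_k$ follow. ∎

**II.2 Growth of the Errors.** Suppose that Lemma II.1 applies at iterations $0,\dots,k-1$, that $\Delta_k>\epsilon$, and that $g_k\ne0$. Then

$$\sum_{j<k}\rho_j\le\log(\Delta_0/\Delta_k)\le\log(1/\epsilon).\tag{II.4}$$

Hence $k<N$ for an integer $N=O(\kappa^2\log(1/\epsilon))$ whose constant depends only on $\beta$ and $c_1$. We show that $\|E_k\|\le B\eta$, with $B$ as follows.

*GRAD.* Call $\|E_jv\|/\|v\|$ the relative error of a column $v$. Because $\operatorname{sep}(P_j)\ge\gamma$, the norm $\|E_j\|$ is at most $\sqrt{2m+1}/\gamma$ times the largest relative error of a column. For GRAD, every column has relative error at most $\eta\sqrt\kappa$, so $B=O(\sqrt\kappa)$.

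*BFGS.* In $P_{j+1}$, the old columns and $u_j$ have relative error at most $\|E_j\|$. By Lemma II.1, the relative errors of $g_{j+1}$ and $s_j$ are at most

$$\eta\sqrt\kappa\,\frac{2\|g_j\|+\|s_j\|}{\|s_j\|}\lesssim\eta\kappa^{5/2}.$$

Thus $\|E_{j+1}\|\lesssim\max\{\|E_j\|,\eta\kappa^{5/2}\}$, and we can take $B=\kappa^{5/2}e^{O(N)}=\epsilon^{-O(\kappa^2)}$.

*STEP.* Let $T_j$ be the span of the steps stored in $P_j$. Then $T_j\subseteq S_{j-1}$, and $E_j=E_{j-1}$ on $T_j$. Let $\vartheta_j$ be the angle between $g_j$ and $T_j$, with $\vartheta_j=\pi/2$ if $T_j=\{0\}$. The safeguard gives $\sin\vartheta_j\ge\gamma$.

Write $v\in S_j$ as the sum of a vector in $T_j$ and a multiple of $g_j$. Each part has norm at most $\|v\|/\sin\vartheta_j$. Hence

$$\|E_j\|\le\frac{\|E_{j-1}\|+\eta\sqrt\kappa}{\sin\vartheta_j}.$$

Since $\sin^{-2}\vartheta_j=1+\cot^2\vartheta_j\le\exp(\gamma^{-2}\cos^2\vartheta_j)$,

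$$\|E_k\|\le N\eta\sqrt\kappa\,\exp\Bigl(\frac1{2\gamma^2}\sum_{j\le k}\cos^2\vartheta_j\Bigr).\tag{II.5}$$

The matrix of normalized stored steps has smallest singular value at least $\gamma$, so

$$\cos^2\vartheta_j\le\gamma^{-2}\sum_{\max\{0,j-m\}\le i<j}\cos^2(g_j,u_i).$$

The unit vectors along $g_t$ and $g_{t+1}$ differ by at most $2\|s_t\|/\|g_t\|$. Therefore

$$|\cos(g_j,u_i)|\le|\cos(g_i,u_i)|+2\sum_{t=i}^{j-1}\frac{\|s_t\|}{\|g_t\|}.$$

We square and sum these inequalities, noting that each index occurs $O(m^2)$ times. Lemma II.1 and (II.4) then give

$$\sum_{j\le k}\cos^2\vartheta_j\lesssim\kappa\sum_{i<k}\rho_i\le\kappa\log(1/\epsilon).$$

By (II.5), we can take $B=\epsilon^{-O(\kappa)}$.

*Algorithm 2.* Multiplication by $V$ does not increase the Frobenius norm of $Y-XQ$. Appending a column increases its square by at most $\eta^2\kappa$. Since $\|E_k\|=\|Y-XQ\|$, we can take $B=\sqrt{N\kappa}$.

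**II.3 Completing the Proofs.** Let $\omega'=\omega/(2\sqrt\kappa N)$, and suppose that $\eta\le\omega'/B$. We claim that, as long as $w_0,\dots,w_k$ are not $\epsilon$-accurate, Lemma II.1 applies at iteration $k$ and $\|E_k\|\le\omega'$.

Assume the claim for all earlier iterations. Then $f(w_k)\le1$, and $k<N$ by (II.4). Moreover,

$$\|\delta_k\|\le\sum_{j<k}\|E_j\|\|u_j\|\le2\sqrt\kappa\,k\,\omega'\le\omega.$$

This is enough for (II.1), so $g_k\ne0$ and the method has not stopped. Section II.2 gives $\|E_k\|\le B\eta\le\omega'$, which completes the induction. Since every such $k$ is less than $N$, one of $w_0,\dots,w_N$ is $\epsilon$-accurate.

For $\epsilon\le1/2$ and a large enough $C$, the quantity $\omega'/B$ is at least $(\epsilon/\kappa)^C$ for GRAD, $\epsilon^{C\kappa}$ for STEP, and $\epsilon^{C\kappa^2}$ for BFGS. This proves Theorem 3.3. For Algorithm 2,

$$\frac{\omega'}B\gtrsim\frac{\epsilon}{\kappa^8\log^{3/2}(1/\epsilon)}\gtrsim\frac{\epsilon^2}{\kappa^8},$$

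which proves Theorem 4.1. ∎
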